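# Emulating Multirate Multicast by Unirate Sessions

Claude

*Autonomous unpublished manuscript*

**Abstract—** In multirate multicast, the load that a group places on a link is the largest rate among its downstream receivers. Kar, Sarkar and Tassiulas linearize these maxima with pseudo-rates, at the cost of a second family of prices that has no counterpart in unicast rate control. We ask whether this can be avoided by replacing the network, without knowledge of the utilities, by a virtual network that has only unirate sessions and capacity constraints. Suppose that each source uses one fixed tree, and that each link carries at most $K$ groups from at most $S$ sources. We show that the best virtual network of polynomial size loses a factor $\Theta(\sqrt{SK})$ in the worst case, and that near-linear size attains this factor. If the size may be the $\Theta(t)$-th power of the network size, where $1\le t\le K$, the worst-case factor is $\Theta(K/t)$ for unrestricted $S$ and $\Theta(\sqrt{K/t})$ for $S=1$. We also show that on certain two-level trees with $n$ receivers, every exact linearization of polynomial size either has $\Omega(n/(K^2\log n))$ constraints of the pseudo-rate type, or can magnify relative errors by a factor $\Omega(K)$.

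## I. INTRODUCTION

Utility based rate control for unicast sessions [2], [3] rests on a simple structure. Each constraint bounds a sum of rates by a capacity, and so one price per link is enough. Unirate multicast has the same structure. Multirate multicast does not, because its link constraints are sums of maxima.

Kar, Sarkar and Tassiulas [1] discuss two ways of making these constraints linear. The first writes one inequality for each choice of one downstream receiver per group. It preserves the unicast structure, but it is exponentially large. The second, on which their algorithms are built, assigns a pseudo-rate to each branch of a multicast tree and bounds it by the pseudo-rate of the parent branch. It has linear size, but the new constraints have variables on both sides, and each needs a price of its own at a junction node.

It is natural to ask whether some third linearization combines the two advantages. Is there a small virtual network, with only unirate sessions and capacity constraints, that offers the receivers the same rates as the real network, or nearly the same? We let the virtual links and sessions be arbitrary. As in [1], however, the network does not know the utilities, so one virtual network must serve for all of them.

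Let $\nu$ be the number of links and receivers, and suppose that each link carries at most $K$ groups from at most $S$ sources. We determine the worst-case factor by which the rates must be reduced, up to constants, in the following cases.

| Networks | Size of the virtual network | Worst-case loss |
|---|---|---|
| any $S\le K$ | polynomial in $\nu$ | $\Theta(\sqrt{SK})$ |
| $S$ unrestricted | $\nu^{\Theta(t)}$, $1\le t\le K$ | $\Theta(K/t)$ |
| $S=1$ | $\nu^{\Theta(t)}$, $1\le t\le K$ | $\Theta(\sqrt{K/t})$ |

In the first row, the constant in the lower bound depends on the degree of the polynomial. Thus for general networks, no polynomial construction improves by more than a constant factor on dividing each link equally among its groups. For a single source, a quadratic improvement is possible. We then allow constraints of any sign. On two-level trees with very large groups, we show that a small, exact and error-tolerant linearization needs one pseudo-rate constraint per receiver, up to a factor $O(K^2\log n)$.

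Later work on multirate multicast has kept receiver-specific price shares [4], or auxiliary group rates that bound the receiver rates [5]. The usual lower bounds on the size of linear formulations [6], [7] cannot show that such devices are needed, since [1] gives a formulation of linear size. The closest work concerns linear programs with nonnegative coefficients [8]. Young [9] observes that the facility location program, whose constraints resemble the pseudo-rate constraints, is not of this form. He notes that its standard reductions to this form, one of which is due to Hochbaum [10], increase its size, and he designs algorithms for it directly. We know of no earlier lower bound that applies to all such reformulations of the feasible region. Among our tools, serving different receivers by one channel at the cost of unwanted traffic is familiar from channelization [11], and the sampling step of the lower bound is a form of randomized rounding [12].

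Section II defines the problem, and Section III explains the trade-off behind the results. Section IV constructs the virtual networks, and Section V proves the lower bound. Section VI treats constraints of any sign, and Section VII lists what remains open.

## II. PROBLEM STATEMENT

### A. The Rate Region

The network has $L$ directed links with capacities $c_l>0$, and $n$ receivers, which are partitioned into groups. Put $\nu=n+L$. Each group has a source, and all groups of one source are routed over one fixed tree. A node that uses several trees counts as several sources, so this assumption loses no generality. Every receiver's path contains at least one link.

For a vector $x\ge0$ of receiver rates, let $y_{m,l}(x)$ be the largest rate among the receivers of group $m$ that use link $l$, or zero if there are none. The *load* of $l$ is $\sum_m y_{m,l}(x)$, and the rate region is

$$F=\Big\{x\ge 0:\ \sum_m y_{m,l}(x)\le c_l\ \text{ for all } l\Big\}.$$

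Minimum rates are taken to be zero. A maximum rate can be modeled by a private link. We write $K$ for the largest number of groups on a link and $S$ for the largest number of sources on a link, so that $S\le K\le n$.

### B. Terminology

A *linearization* consists of a vector $z\ge0$ of variables, a nonnegative matrix $D$ with one row per receiver, and finitely many constraints

$$a\cdot z+a_0\ \le\ b\cdot z+b_0,\qquad a,\ b,\ a_0,\ b_0\ge 0. \tag{1}$$

Any linear inequality can be written in this form. The *size* is the number of variables plus the number of constraints. The *region* of the linearization is

$$Q=\{x:\ 0\le x\le Dz\ \text{ for some feasible } z\}.$$

The linearization is *exact* if $Q=F$.

We call (1) a *capacity constraint* if $b=0$, a *demand constraint* if $a=0$, and a *coupling constraint* if $a\ne0$ and $b\ne0$. The link prices of [1] belong to capacity constraints. Its second family of prices belongs to coupling constraints.

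A *virtual network* is a linearization in which every constraint has the form $a\cdot z\le b_0$. Each constraint is then a virtual link, and each variable is the rate of a unirate session. A session may serve any set of receivers, in any fixed proportions, and a receiver may subscribe to many sessions. Single-path unicast, multipath unicast and unirate multicast are all special cases.

A virtual network is an *emulation with loss $\beta$* if $F/\beta\subseteq Q\subseteq F$. Since $D$ can be rescaled, it is enough to have $\alpha F\subseteq Q\subseteq\alpha\beta F$ for some $\alpha>0$.

### C. Interpretation of the Loss

The loss also measures the total utility that is given up by optimizing over $Q$ in place of $F$.

**Lemma 1:** *Let $Q\subseteq F$. Then $F/\beta\subseteq Q$ if and only if*

$$\max_{x\in Q}\sum_r U_r(x_r)\ \ge\ \frac1\beta\,\max_{x\in F}\sum_rU_r(x_r)$$

*for all increasing, strictly concave utilities with $U_r(0)=0$.*

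*Proof:* One direction follows from $U_r(x_r/\beta)\ge U_r(x_r)/\beta$. For the other, let $x\in F$ with $x/\beta\notin Q$. As $Q$ is a polytope, some $w$ satisfies $w\cdot x/\beta>\max_{x'\in Q}w\cdot x'$. Since $Q$ is closed under setting coordinates to zero, we may replace $w$ by its positive part. The utilities $U_r(\xi)=w_r\xi+\eta\ln(1+\xi)$ then violate the inequality for small $\eta>0$. ∎

## III. SOLUTION APPROACH

A virtual network has two simple ways of controlling a maximum. It can bound each receiver separately. Then it cannot tell whether the fast receivers belong to a few groups or to many, and so it must allow for many on the upstream links. Alternatively, it can place many receivers of a group in one session. This charges the upstream links correctly, but it sends traffic to receivers that do not need it and wastes downstream capacity. Section IV balances these two kinds of waste. Section V shows that every small virtual network suffers from one of them.

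The first kind of waste can be reduced by increasing the size. Fix an integer $t$ with $1\le t\le K$, and give each receiver one unicast session. On each link $l$, partition the groups into at most $\lceil K/t\rceil$ *blocks* of at most $t$ groups. For each block $B$, and each choice of one receiver $r_m$ using $l$ from every group $m\in B$, impose

$$\sum_{m\in B}z_{r_m}\le c_l. \tag{2}$$

**Theorem 1:** *Every network has an emulation with loss $\lceil K/t\rceil$ and size at most $n+L\lceil K/t\rceil n^t$.*

*Proof:* Every point of $F$ satisfies (2). Conversely, (2) bounds the load of each block by $c_l$. ∎

For $t=1$ this is, after rescaling, a static division of each link into $K$ equal shares. For $t=K$ it is the exponential linearization mentioned in [1].

## IV. EMULATION BY CELLS

### A. Several Sources

Fix a parameter $\sigma\ge1$. Let $\hat c_r$ be the smallest capacity on the path of receiver $r$. The *levels* of $r$ are the numbers $\tau=2^i$, $i\in\mathbb Z$, with $\hat c_r/K<\tau\le\hat c_r$. There are at most $\lceil\log_2K\rceil$ of them.

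The *gate* of $r$ at level $\tau$ is the first link on its path from the source whose capacity is less than $\sigma\tau$, if such a link exists. The receivers of one group that have level $\tau$ and the same gate at that level form a *cell*. A receiver with no gate at one of its levels forms a cell of that level by itself.

Let $\tau_u$ be the level of cell $u$. The *wide links* of $u$ are the links that precede its gate, or all links on the path if it has no gate. Every receiver of $u$ uses every wide link $l$ of $u$, and such a link has $c_l\ge\sigma\tau_u$.

We create a session $z_u$ for each cell and a base session $z^0_r$ for each receiver, and put

$$(Dz)_r=z_r^0+\sum_{u\ni r}z_u. \tag{3}$$

The sessions are bounded individually by

$$z^0_r\le 2\hat c_r/K,\qquad z_u\le\tau_u. \tag{4}$$

In addition, for each source, level $\tau$ and gate, the cells with that source, level and gate must satisfy

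$$\sum_u z_u\le\sigma\tau. \tag{5}$$

**Theorem 2:** *Every network has an emulation with loss $12\sqrt{SK}$ and size at most $3n(1+\lceil\log_2K\rceil)$.*

*Proof:* There are at most $n\lceil\log_2K\rceil$ cells, which gives the size bound.

Let $x\in F$. Call a cell $u$ *active* if it contains a receiver $r$ with $x_r\ge\tau_u$. Set $z_u=\tau_u$ for active cells, $z_u=0$ for the others, and $z_r^0=2\hat c_r/K$. The active cells in a constraint (5) belong to different groups, and each of these groups has rate at least $\tau$ on the gate. The gate has capacity less than $\sigma\tau$, so (5) holds.

If $x_r\le2\hat c_r/K$, the base session supplies $x_r$. Otherwise, the largest power of two not exceeding $x_r$ is a level of $r$, and the corresponding cell is active. Hence $Dz\ge x/2$, and $F/2\subseteq Q$.

Now let $z$ be any feasible vector, and fix a link $l$. For each group $m$ on $l$, let $r_m$ be a receiver that attains $y_{m,l}(Dz)$. We split the load $\sum_m(Dz)_{r_m}$ into three parts.

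(i) The base sessions contribute at most $2c_l$, since $\hat c_{r_m}\le c_l$.

(ii) Consider the cells $u\ni r_m$ for which $l$ is not wide. Their levels are at most $c_l$. Those with a given source and level $\tau$ have the same gate, namely the first link of capacity less than $\sigma\tau$ on the path from that source through $l$. By (5), they contribute at most $\sigma\tau$. Summing over the levels and sources gives at most $2S\sigma c_l$.

(iii) The cells $u\ni r_m$ for which $l$ is wide have distinct levels, each at most $c_l/\sigma$. By (4), they contribute at most $2c_l/\sigma$ per group, and at most $2Kc_l/\sigma$ in all.

With $\sigma=\sqrt{K/S}$, the load is at most $6\sqrt{SK}\,c_l$. Thus $F/2\subseteq Q\subseteq6\sqrt{SK}\,F$. ∎

### B. One Source per Link

When $S=1$, part (iii) can be reduced by using blocks. A fixed partition into blocks does not help, because the fast groups may all lie in one block. We therefore use all possible blocks at once, and let each cell avoid those that are crowded.

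The network is a link-disjoint union of subtrees, each headed by a link that leaves a source, and $F$ is the product of their regions. We treat each subtree separately. Its groups all cross its first link, so we can number them $1,\dots,K$, adding empty groups if necessary.

Put $\sigma=\sqrt{K/t}$. Each group lies in $\mu=\binom{K-1}{t-1}$ of the $t$-element sets $T\subseteq\{1,\dots,K\}$, and the number of such sets is $\mu\sigma^2$. For each cell $u$ and each $T$ that contains its group, create a session $z_{u,T}$ with the bound $z_{u,T}\le\tau_u$. Keep the base sessions. In (3) and (5), let $z_u$ now stand for the average $\mu^{-1}\sum_Tz_{u,T}$.

Finally, for each link $l$, each $T$, and each choice of one receiver $r_m$ using $l$ from every group $m\in T$ that is present on $l$, impose

$$\sum_{m\in T}\ \ \sum_{u\ni r_m:\ l\text{ wide for }u}z_{u,T}\ \le\ 12\,c_l/\sigma. \tag{6}$$

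**Theorem 3:** *Let $1\le t\le K$ be an integer. Every network with $S=1$ has an emulation with loss $64\sqrt{K/t}$ and size at most $(L+5)n^{2t}$.*

*Proof:* Over all subtrees, there are at most $2n^{t+1}$ variables, as many individual bounds, at most $n^2$ constraints (5), and at most $Ln^{2t}$ constraints (6). This gives the size bound.

Parts (i) and (ii) of the load are bounded as before. Summing (6) over all $T$ and dividing by $\mu$ bounds part (iii) by $12\sigma c_l$. Hence $Q\subseteq16\sigma F$.

It remains to show that $F/4\subseteq Q$. Let $x\in F$, write $y_{m,l}=y_{m,l}(x)$, and put

$$G_l(T,\tau)=\sum_{m\in T}\min(y_{m,l},\tau).$$

Call a set $T$ that contains the group of $u$ *good* for $u$ if $G_l(T,\tau_u)\le6c_l/\sigma$ on every wide link $l$ of $u$.

We claim that at least half of the $\mu$ sets are good for $u$. Write $\tau=\tau_u$. For $i\ge0$, consider the wide links of $u$ with $2^i\sigma\tau\le c_l<2^{i+1}\sigma\tau$. If there are any, let $l_i$ be the one closest to the source. Group rates cannot increase downstream, so $T$ is good whenever $G_{l_i}(T,\tau)\le6\cdot2^i\tau$ for all $i$.

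Choose $T$ uniformly among the $\mu$ sets. The group of $u$ contributes at most $\tau$ to $G_{l_i}(T,\tau)$. Every other group lies in $T$ with probability at most $t/K=\sigma^{-2}$, and these events are pairwise nonpositively correlated. The total contribution of the other groups therefore has mean at most $c_{l_i}/\sigma^2\le2^{i+1}\tau$ and variance at most $2^{i+1}\tau^2$. By Chebyshev's inequality, it exceeds $5\cdot2^i\tau$ with probability at most $\frac29\,2^{-i}$. These probabilities sum to at most $4/9$, which proves the claim.

Set $z_{u,T}=\tau_u$ if $u$ is active and $T$ is good for $u$, and $z_{u,T}=0$ otherwise. Set the base sessions as before. Then $\tau_u/2\le z_u\le\tau_u$ for active cells, and $z_u=0$ for the others. As in the proof of Theorem 2, (5) holds and $Dz\ge x/4$.

To check (6), suppose that it has a nonzero term, and let $\tau^*$ be the highest level among its nonzero terms. The nonzero terms of group $m$ are distinct powers of two. Each is at most $\tau^*$. Each is also at most $y_{m,l}$, since its cell is active and all receivers of that cell use $l$. The left side of (6) is therefore at most $2G_l(T,\tau^*)$. This is at most $12c_l/\sigma$, because $T$ is good for a cell of level $\tau^*$ for which $l$ is wide. ∎

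## V. LOWER BOUND

### A. The Networks

The networks have one central node, and depend on positive integers $S,\kappa,g,N$. Put $k=S\kappa$.

- There are $gk$ groups $(i,m)$, with $1\le i\le g$ and $1\le m\le k$. We call $i$ the *class* of the group.
- There are $S$ sources, each joined to the center by an input link of capacity $\kappa$. Each source is assigned $\kappa$ of the values of $m$, and sends the $g\kappa$ groups with these values.
- There are $gN$ output links $(i,v)$ of capacity 1, with $1\le v\le N$. At the end of link $(i,v)$, each group $(i,m)$ has one receiver, denoted $(i,m,v)$.

Summing the input constraints shows that every $x\in F$ satisfies

$$\Phi(x):=\sum_{i,m}\max_v x_{i,m,v}\le k. \tag{7}$$

For a class $i$ and a map $f:\{1,\dots,N\}\to\{1,\dots,k\}$, let $x^{i,f}$ give rate 1 to the receivers $(i,f(v),v)$ and rate 0 to all others. This vector lies in $F$.

### B. The Main Lemma

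We prove the lemma for general linearizations, since Section VI needs that case. For $\varepsilon\ge0$, let $Q(\varepsilon)$ be the region obtained when the right side of every constraint (1) is multiplied by $1+\varepsilon$.

The idea is as follows. For a random $f$, sessions that serve many receivers waste most of their traffic. So $x^{i,f}$ must be delivered mainly by sessions that are concentrated on few receivers. A tiny sample of these sessions then keeps one fast receiver in many groups. Such a sample places a heavy load on the real input links, but the virtual links accept samples from many classes at once.

**Lemma 2:** *Let $g,k,t\le K$ be positive integers and let $N\ge K^{12}$. Suppose that a linearization of the network above has size at most $\nu^t$, has at most $N/(12gk^2t\ln N)$ coupling constraints, and satisfies $F\subseteq Q\subseteq(k/24)F$. Then for every $\varepsilon\ge0$ there is an $x\in Q(\varepsilon)$ with*

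$$\Phi(x)\ge k\Big(1+\frac{\varepsilon g}{80t}\Big).$$

*Proof:* The inclusions force $k\ge24$. Hence $N\ge24^{12}$ and $\nu\le N^2$, and the size is at most $N^{2t}$. Put $\lambda=3t\ln N$. Since $12\ln N\le N^{1/6}$ for $N\ge24^{12}$, we have

$$4gk^2\lambda\le12K^4\ln N\le\sqrt N. \tag{8}$$

Steps 1 and 2 are carried out separately for each class $i$.

*Step 1: Choosing the map.* Let $w_j$ be the sum of column $j$ of $D$ over the receivers of class $i$. For such a receiver $r$, call the entry $D_{r,j}$ *large* if it exceeds $w_j/(k\lambda)$, and *small* otherwise. Each column has at most $k\lambda$ large entries in this class. Let $\xi_j(f)$ be the sum of the small entries of column $j$ in the rows $(i,f(v),v)$.

Choose $f$ uniformly at random. If $w_j>0$, then $X=k\lambda\,\xi_j(f)/w_j$ is a sum of independent variables in $[0,1]$, and $\mathbb E X\le\lambda$. Thus $\mathbb E\,e^X\le e^{(e-1)\lambda}\le e^{2\lambda}$, and $\Pr(X>3\lambda)\le e^{-\lambda}=N^{-3t}$. By Chebyshev's inequality, each $m$ satisfies $0<|f^{-1}(m)|<2N/k$ except with probability at most $k/N$.

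The total failure probability is at most $(1+k^2)/N<1$. We can therefore fix a map $f$ with

$$\xi_j(f)\le 3w_j/k\ \text{ for all } j,\qquad 0<|f^{-1}(m)|<2N/k\ \text{ for all } m. \tag{9}$$

Write $r(i,v)$ for the receiver $(i,f(v),v)$.

*Step 2: Splitting the solution.* As $x^{i,f}\in Q$, there is a feasible $z^i$ with $Dz^i\ge x^{i,f}$. The vector $Dz^i$ lies in $(k/24)F$. Summing over the $N$ output links of class $i$ gives $\sum_jw_jz^i_j\le kN/24$. By (9),

$$\sum_j\xi_j(f)\,z^i_j\le N/8. \tag{10}$$

Let $z^{i,v}$ agree with $z^i$ on the columns that have a large entry in row $r(i,v)$, and be zero elsewhere. Then

$$\sum_v z^{i,v}\le k\lambda\,z^i. \tag{11}$$

Call $v$ *usable* if

$$(Dz^{i,v})_{r(i,v)}\ge\tfrac12 \tag{12}$$

and, for the vector $a$ of every coupling constraint,

$$a\cdot z^{i,v}\le\frac{a\cdot z^i}{gk}. \tag{13}$$

Each receiver $r(i,v)$ gets rate at least 1 from $z^i$, and the left side of (10) is the total rate that these receivers get through small entries. Hence (12) fails for at most $N/4$ values of $v$. By (11), each coupling constraint violates (13) for at most $gk^2\lambda$ values of $v$. By hypothesis, this excludes at most $N/4$ further values. So at least $N/2$ values are usable.

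Call group $(i,m)$ *rich* if $f^{-1}(m)$ contains at least $N/(4k)$ usable values. The groups that are not rich account for at most $N/4$ usable values, and by (9) each rich group accounts for at most $2N/k$. Thus class $i$ has at least $k/8$ rich groups.

*Step 3: Sampling.* For every rich group $(i,m)$, independently choose one of its usable values $v$ uniformly at random. Let $\hat z^i$ be the coordinatewise maximum of the vectors $z^{i,v}$ chosen in class $i$. The vectors $\hat z^i$ are independent, and $\hat z^i\le z^i$. Each $v$ is chosen with probability at most $4k/N$, so (11) gives

$$\mathbb E\,\hat z^i\le p\,z^i,\qquad p=4k^2\lambda/N.$$

Consider a capacity constraint with $b_0>0$. The variables $Y_i=a\cdot\hat z^i/b_0$ are independent, lie in $[0,1]$, and have means at most $p$. Put $\rho=\sqrt N$. Convexity gives $\rho^{Y_i}\le1+\rho Y_i$, and (8) gives $\rho gp\le1$. Therefore

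$$\Pr\Big(\sum_iY_i>5t\Big)\le\rho^{-5t}e^{\rho gp}\le eN^{-5t/2}.$$

If $b_0=0$, then $a\cdot\hat z^i=0$ for all $i$. There are at most $N^{2t}$ constraints, so we can fix the choices such that

$$d=\frac1{5t}\sum_i\hat z^i$$

satisfies $a\cdot d\le b_0$ for every capacity constraint.

*Step 4: Overloading the inputs.* The average $\bar z=g^{-1}\sum_iz^i$ is feasible. We claim that every constraint satisfies

$$a\cdot d\le b\cdot\bar z+b_0. \tag{14}$$

For capacity constraints this was just shown, and for demand constraints $a=0$. For a coupling constraint, (13) gives $a\cdot\hat z^i\le a\cdot z^i/g$, since at most $k$ values are chosen in each class. Hence $a\cdot d\le a\cdot\bar z\le b\cdot\bar z+b_0$.

By (14), the vector $z=\bar z+\varepsilon d$ satisfies

$$a\cdot z+a_0\le(1+\varepsilon)(b\cdot\bar z+b_0)\le(1+\varepsilon)(b\cdot z+b_0).$$

Thus $x=Dz$ lies in $Q(\varepsilon)$.

Each receiver $r(i,v)$ gets rate at least $1/g$ from $\bar z$, and by (9) every group contains such a receiver. By (12), the chosen receiver of each rich group gets at least $\varepsilon/(10t)$ more from $\varepsilon d$. There are $gk$ groups, of which at least $gk/8$ are rich. Hence $\Phi(x)\ge k+\varepsilon gk/(80t)$. ∎

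### C. The Loss of Any Emulation

**Theorem 4:** *Let $1\le S\le K$ and $1\le t\le K$ be integers. There is a network with at most $K$ groups and $S$ sources on each link, with paths of two links, and with $\nu$ polynomial in $K$, for which every emulation of size at most $\nu^t$ has loss*

$$\beta\ \ge\ \frac1{160}\,\min\Big\{\sqrt{SK/t},\ K/t\Big\}.$$

*Proof:* Take the network of Section V-A with

$$\kappa=\max\big\{1,\ \lfloor\sqrt{K/(St)}\rfloor\big\},\qquad g=\lfloor K/\kappa\rfloor,\qquad N=K^{12}.$$

An input link carries $g\kappa\le K$ groups, and an output link carries $k=S\kappa\le K$ groups. Rescale the emulation so that $F\subseteq Q\subseteq\beta F$.

If $\beta\le k/24$, then Lemma 2 applies. In a virtual network $Q(\varepsilon)=(1+\varepsilon)Q$, so (7) gives

$$(1+\varepsilon)\beta\ge1+\frac{\varepsilon g}{80t}.$$

Letting $\varepsilon\to\infty$ yields $\beta\ge g/(80t)$. In all cases, therefore, $\beta\ge\frac1{80}\min\{k,\ g/t\}$.

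By the choice of $\kappa$, we have $k\ge\frac12\sqrt{SK/t}$. If $\kappa=1$, then $g/t=K/t$. Otherwise $g/t\ge K/(2\kappa t)\ge\frac12\sqrt{SK/t}$. ∎

The bound matches Theorem 2 for fixed $t$, Theorem 3 for $S=1$, and Theorem 1 whenever $St\ge K$. This proves the table in Section I. In particular, an exact emulation can require size $\nu^{\Omega(K)}$, even with a single source. The exponential linearization mentioned in [1] is thus optimal among virtual networks in the worst case, up to the constant in the exponent.

## VI. THE NUMBER OF COUPLING CONSTRAINTS

We now consider exact linearizations with constraints of all three kinds. An iterative algorithm satisfies its constraints only approximately. It therefore matters how much a real link can be overloaded when every constraint holds up to a factor $1+\varepsilon$.

The formulation of [1] has fewer than $2n$ coupling constraints. If no path contains more than $H$ branches, it satisfies $Q(\varepsilon)\subseteq(1+\varepsilon)^HF$. One factor comes from the link constraint, and at most $H-1$ come from the pseudo-rate constraints. This bound does not depend on the number of groups.

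Coupling constraints can be removed altogether by using complementary variables, a device familiar from [13]. Suppose that link $l$ has $J$ blocks, as in Section III. Introduce a variable $s_B$ for each block, and replace (2) by

$$\sum_{m\in B}z_{r_m}+s_B\le c_l,\qquad (J-1)c_l\le\sum_Bs_B. \tag{15}$$

For $t=1$, this is an exact linearization of polynomial size with only capacity and demand constraints. However, it can magnify errors by a factor of order $K$. The next theorem shows that this defect remains until the number of coupling constraints is almost as large as in [1].

**Theorem 5:** *Let $1\le t\le K$ be an integer.*

*(a) Every network has an exact linearization of size $O(LKn^t)$, with no coupling constraints, such that $Q(\varepsilon)\subseteq(1+2\lceil K/t\rceil\varepsilon)F$ for all $\varepsilon\ge0$.*

*(b) Let $K$ be a multiple of 24, and let $n=KN$ for an integer $N\ge K^{12}$. There is a single-source tree with two levels, $K$ groups and $n$ receivers, with the following property. If an exact linearization has size at most $\nu^t$ and at most $n/(288K^2t\ln n)$ coupling constraints, then for every $\varepsilon>0$ some point of $Q(\varepsilon)$ loads the source link to at least*

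$$1+\frac{K\varepsilon}{1920\,t}$$

*times its capacity.*

*Proof:* (a) Use (15). Given $x\in F$, take $z=x$ and let $s_B$ be $c_l$ minus the load of block $B$. This shows that $F\subseteq Q$. At any point of $Q(\varepsilon)$, the load of $l$ is at most

$$J(1+\varepsilon)c_l-\frac{(J-1)c_l}{1+\varepsilon}\le(1+2J\varepsilon)c_l.$$

The case $\varepsilon=0$ gives exactness.

(b) Take the network of Section V-A with $S=1$, $\kappa=k=24$ and $g=K/24$. Exactness gives the inclusions required by Lemma 2, and

$$\frac{n}{288K^2t\ln n}\le\frac{N}{12gk^2t\ln N}.$$

The source link has load $\Phi(x)$ and capacity $k$, so the lemma gives the claim. ∎

On these trees, the formulation of [1] has $n$ coupling constraints and an overload factor of at most $(1+\varepsilon)^2$.

For fixed $K$, the order $n/\log n$ in part (b) is attained on the same trees by the standard device of tabulating subsets. Divide each group into parts of $\lfloor\log_2n\rfloor$ receivers, the last possibly smaller, and create a session for every subset of every part. For each part, require the total rate of its sessions to be at most the pseudo-rate of the group. Impose the source constraint on the pseudo-rates and the output constraints on $Dz$. Any rate vector on a part is a nonnegative combination of nested subsets whose total weight is its largest rate, so this linearization is exact. It has size $O(n^2)$, has $O(n/\log n)$ coupling constraints, and has an overload factor of at most $(1+\varepsilon)^2$.

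## VII. CONCLUDING REMARKS AND FUTURE WORK

The results give a precise sense in which the second family of prices in [1] is necessary. In the worst case, a small formulation with only capacity constraints loses a factor of order $\sqrt{SK}$. A small exact formulation with few coupling constraints magnifies errors by a factor of order $K$.

These are statements about linear formulations that are fixed before the utilities are known. They do not restrict algorithms that work with the maxima directly, or that create sessions and constraints as they run. Also, the constructions of Section IV describe rate regions, and we have not designed distributed protocols for them.

Two quantitative questions remain. The upper and lower bounds on the loss do not match when $S$ and $t$ both grow while $St$ stays much smaller than $K$. The dependence on $K$ and $t$ of the number of coupling constraints in Theorem 5(b) may also not be the best possible.
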